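# Limits of Density Functional Estimation from Distances and Ball Volumes

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed-$k$ nearest neighbor estimators of entropy see the sample space only through distances between samples and volumes of balls around them. For $\beta$-Hölder densities in dimension $D$, the error bound of Singh and Póczos reaches the parametric rate at $\beta=D/2$. We ask what any estimator can achieve with this information, uniformly over spaces whose balls of radius $r$ have volume within a sufficiently large constant factor of $r^D$. We consider densities bounded away from zero and smooth nondegenerate functionals, such as Shannon entropy.

If distances need only be symmetric, the minimax root mean squared error is of order $n^{-2\beta/(2\beta+D)}+n^{-1/2}$. For $D\ge4$, the triangle inequality lowers the smoothness needed for the parametric rate below $D/2$, but only by an amount between $2^{-(1+o(1))D}$ and $12\cdot2^{-D/2}$. It does not lower it at all if volumes are available only up to the $k$-th neighbor, with $k=n^{o(1)}$. In contrast, $\beta\ge D/4$ suffices when the metric space is known.

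## 1 Introduction

Entropy estimates are used in goodness-of-fit testing, independent component analysis and image registration. Nearest neighbor estimators are attractive for these tasks because they need no coordinates, basis or numerical integration. They apply to functionals

$$F(P):=\mathbb E_{X\sim P}[f(p(X))],$$

where $p$ is the density of $P$ with respect to a base measure $\mu$. Shannon entropy corresponds to $f=-\log$, and Rényi entropies to $f(t)=t^{\alpha-1}$.

Singh and Póczos [18] analyzed bias-corrected $k$-nearest neighbor ($k$-NN) estimators with $k$ fixed. For $\beta$-Hölder densities with $\beta\le2$, under integrability conditions on low-density regions, they obtained root mean squared error $O(n^{-\beta/D}+n^{-1/2})$. Their appendix develops the analysis in metric measure spaces, assuming only that balls of radius $r$ have volume comparable to $r^D$.

This bound is parametric for $\beta\ge D/2$. On the cube, for densities bounded away from zero, the optimal threshold is $D/4$ [4]. One might therefore hope that a better use of distances and volumes would halve the threshold in the general setting too.

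The **main goal of this paper** is to show that this is impossible, and to quantify the improvement that is possible. We allow any function of all pairwise distances and the volumes of all balls centered at sample points. Table 1 summarizes the results.

| Information available | Spaces | Smoothness for the rate $n^{-1/2}$ | Reference |
|---|---|---|---|
| Distances, all ball volumes | Symmetric distance | exactly $\beta\ge D/2$ | Theorem 9 |
| Distances, all ball volumes | Metric, $D\ge4$ | threshold $D/2-2^{-\Theta(D)}$ | Theorem 10 |
| Distances, volumes up to the $k$-th neighbor, $\log^2n\le k\le n^{o(1)}$ | Metric, $D\ge4$ | exactly $\beta\ge D/2$ | Theorem 11 |
| The whole space | Metric | $\beta\ge D/4$ suffices | Proposition 12(a) |

*Table 1: Results under assumptions (A1)–(A3) below. The impossibility statements require the scaling constant $A$ of Definition 1 to be large enough.*

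We also locate the rate below the threshold. For example, take $\beta=1$ and $D=20$. The exponent of [18] is $0.05$, and the optimal exponent on the cube is $1/6$. In our model, over metric spaces, the optimal exponent lies between $0.0909$ and $0.0912$.

The lower bounds come from pairs of explicit spaces that have the same ball volumes but carry distributions with different entropies. As a complement, we show that our improved upper bounds need the density to be bounded away from zero. Under the weaker integrability condition of [18], the exponent $\beta/D$ for Shannon entropy cannot be improved when $\beta\le 2$ and $\beta<D/2$, even on the cube (Proposition 12(b)).

## 2 Problem statement and notation

Fix $D,\beta,L>0$, $A\ge1$ and $0<a<1<b$.

**Definition 1 (Scaling Space).** A *scaling space* is a probability space $(\mathbb X,\mu)$ with a symmetric measurable function $d:\mathbb X^2\to[0,1]$, zero on the diagonal, whose ball volumes $V(x,r):=\mu(B(x,r))$ satisfy

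$$A^{-1}r^D\le V(x,r)\le Ar^D\qquad(x\in\mathbb X,\ 0<r\le1).$$

Here $B(x,r):=\{y:d(x,y)\le r\}$. The space is *metric* if $d$ is a metric and Borel sets are measurable.

The metric case is the scaling dimension condition of [18], normalized for bounded spaces. We make three assumptions.

- **(A1)** The density $p=dP/d\mu$ takes values in $[a,b]$.
- **(A2)** $|p(x)-p(y)|\le L\,d(x,y)^\beta$ for all $x,y$.
- **(A3)** $f\in C^3[a,b]$, and $\Phi(t):=tf(t)$ satisfies $\Phi''(1)\ne0$.

We also write $\Psi(t):=t^2f'(t)$, so that $\Psi'(t)=t\Phi''(t)$.

Let $X_1,\dots,X_n$ be IID from $P$. Let $\varepsilon_k(X_i)$ be the distance from $X_i$ to its $k$-th nearest other sample.

**Definition 2 (Ball-Volume Estimator).** A *ball-volume estimator* is a possibly randomized function of the matrix $(d(X_i,X_j))_{i,j}$ and the functions $V(X_i,\cdot)$, $i\le n$. It may depend on $n$, $f$ and the constants above, but not otherwise on the space. It is *$k$-local* if it is given $V(X_i,r)$ only for $r\le\varepsilon_k(X_i)$.

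The one-sample estimators of [18] are $k$-local, whatever bias correction is used. So are their weighted combinations and their versions with random tie-breaking.

Define the minimax risk

$$R_n^{\rm sym}:=\inf_{\hat F}\ \sup\ \big(\mathbb E[(\hat F-F(P))^2]\big)^{1/2}.$$

The infimum is over ball-volume estimators. The supremum is over scaling spaces and densities satisfying (A1) and (A2). Restricting to metric spaces defines $R_n^{\rm met}$. Restricting further to $k$-local estimators defines $R_{n,k}^{\rm met}$.

Constants $c,C>0$ may depend on $f$ and the fixed parameters, but not on $n$, $k$, the space or the density. All rate statements are for sufficiently large $n$. Norms $\|\cdot\|_s$ are taken in $L^s(P)$. Throughout,

$$r_n:=n^{-1/(2\beta+D)},\qquad \delta:=r_n^\beta,\qquad \rho:=n^{-1/D}.$$

## 3 Estimator

For the upper bounds, we split the data into five equal blocks $(U_i),(U_i'),(X_i),(Y_i),(Y_i')$. We then let $n$ denote the block size, which affects only constants. Put

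$$K_r(x,y):=\frac{1\{d(x,y)\le r\}}{V(x,r)}.$$

Scaling, symmetry and (A2) give

$$K_r\le Ar^{-D},\qquad \int K_r(x,y)\,dP(x)\le bA^2,\qquad \Big|\int K_r(x,y)\,dP(y)-p(x)\Big|\le Lr^\beta.\tag{1}$$

The pilot estimate $\hat p(x)$ is $n^{-1}\sum_iK_{r_n}(x,U_i)$, clipped to $[a,b]$. Since $nr_n^D=\delta^{-2}$, Rosenthal's inequality gives

$$\sup_x\mathbb E|\hat p(x)-p(x)|^6\le C\delta^6.\tag{2}$$

We correct the pilot by a Taylor expansion. Given an integrand $G(x,t)$, write $G_j(x):=\partial_t^jG(x,\hat p(x))$. Given kernels $K^{(1)},K^{(2)}$, write $\tilde p_j(x):=n^{-1}\sum_iK^{(j)}(x,Y_i)$, and define $\tilde p_2'$ in the same way from $(Y_i')$. The estimator is

$$\hat F_G:=\frac1n\sum_{i=1}^n\Big[G_0+G_1(\tilde p_1-\hat p)+\tfrac12G_2(\tilde p_2-\hat p)(\tilde p_2'-\hat p)\Big](X_i).\tag{3}$$

The default choices are $G(x,t)=f(t)$, $K^{(1)}=K_{r_n^2}$ and $K^{(2)}=K_\rho$. When $\beta<D/2$, the radius $r_n^2$ is much smaller than a typical nearest neighbor distance. The linear correction then relies on unusually close pairs of samples. Final estimates of $F(P)$ are always clipped to the range of $f$.

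## 4 Related work

### 4.1 Estimating density functionals

For smooth functionals of densities on the cube that are bounded away from zero, the minimax rate is $n^{-4\beta/(4\beta+D)}+n^{-1/2}$ [4, 11, 17]. The estimators attaining it expand the functional around a pilot, as (3) does, but they also integrate against the base measure. Undersmoothing on separate subsamples is likewise an established device [15]. We claim no novelty for the form of (3).

The $k$-NN entropy estimator goes back to Kozachenko and Leonenko [12]. Refined Euclidean analyses include [3, 7, 10], and [16] gives limit theorems on manifolds. When densities may vanish, entropy is harder to estimate [9]. Jiao, Gao and Han [10] point out that analyses such as [18] lack matching lower bounds. Proposition 12(b) supplies one, at the level of exponents, by the moment matching method of [9, 13, 19].

### 4.2 Estimation with limited knowledge of the space

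Davies [6] constructed a compact metric space carrying two different probability measures that agree on every ball. The graph in Lemma 4 and the idea of iterating it are his. His graphs grow from level to level, whereas we keep the graph fixed to obtain a finite scaling dimension. We then attach circles at the finest level, which conceal the remaining discrepancy from a sample. Pathologies of balls are also known to affect $k$-NN classification in infinite dimension [5]. Lemma 8 is a quantitative variant of the Vitali covering argument (see [14]).

Two statistical lines of work are analogous to ours. In the structure-agnostic model of [2], the square of the pilot error is also a barrier, although that model has no smoothness assumption or volume information. Close pairs are central to variance estimation under a rough random design [1, 8]. We know of no earlier minimax bounds for the model of Definition 2.

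## 5 Discussion of assumptions

**Positivity.** Under (A1), the integrability conditions of [18] on low-density regions hold automatically. Our main lower bounds are therefore unrelated to low densities or boundaries.

**Smoothness.** For $\beta>1$, (A2) forces $p$ to be constant on a geodesic space, but not on a general metric space. The bias argument of [18] uses smoothness only through the last inequality in (1). The same is true of the upper bound in Theorem 9, so that theorem also holds if this inequality replaces (A2).

**The functional.** Some nondegeneracy is needed: if $\Phi$ is affine, then $F(P)$ is a known constant. Assumption (A3) covers $f=\pm\log$ and $f(t)=t^{\alpha-1}$ for $\alpha\notin\{0,1\}$.

**Ties.** Our hard spaces have tied distances, as the definition in [18] permits. Ties can be removed at an arbitrarily small cost in dimension. Take the product with a self-similar Cantor set in $[0,1]$ of small dimension $D'$, carrying its natural measure, and use the metric $(d(x,x')+|y-y'|)/2$. Spheres then have measure zero, and the new data can be simulated from the old. So the bound of Theorem 10(a) for dimension $D$ also holds over tie-free spaces of dimension $D+D'$, with a larger $A$.

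## 6 Preliminary lemmas

The first three lemmas build the lower bounds, and the last two support the upper bounds. All proofs are in the appendix. We begin with a finite space carrying a sign pattern that cancels on balls without cancelling overall.

**Definition 3 (Skeleton).** Let $0<h\le H\le1$. An *$(h,H)$-skeleton* with constant $A_1$ consists of a finite set $Z$, a symmetric function $d_Z$ that is zero on the diagonal and takes values in $[h,1]$ elsewhere, and signs $u:Z\to\{\pm1\}$, such that:

1. $|Z|h^D\in[A_1^{-1},A_1]$;
2. $|B_Z(z,r)|/(|Z|r^D)\in[A_1^{-1},A_1]$ for all $z$ and $h\le r\le1$;
3. $\sum_{z'\in B_Z(z,r)}u(z')=0$ for all $z$ and $h\le r<H$.

Its *imbalance* is $\bar u:=|Z|^{-1}\sum_zu(z)$.

For $D\ge4$, let $m\ge3$ be the largest integer with $m^2+m\le2^D$, and set

$$\lambda:=(m^2+m)^{-1/D},\qquad \theta:=\frac{D\,\log\frac{m+1}{m-1}}{\log(m^2+m)}.$$

**Lemma 4 (Existence of Skeletons).** The following hold with $A_1$ depending only on $D$.

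(a) For $D>0$ and $h=2^{-N/D}$ with $N\ge1$ an integer, there is an $(h,1)$-skeleton with $\bar u=1/3$.

(b) For $D\ge4$ and integer powers $h\le H\le1$ of $\lambda$ with $h<1$, there is an $(h,H)$-skeleton in which $d_Z$ is a metric and $\bar u=(h/H)^\theta$. Moreover, $\theta\le6\cdot2^{-D/2}$ and $\theta<D/3$.

We will replace each point of a skeleton by a circle whose length depends on its sign. The next lemma says that a few samples reveal little about this length, provided distances are truncated.

**Lemma 5 (Hiding the Length of a Circle).** Let $0\le j\le J$ with $J\ge1$. Draw $j$ independent uniform points on a circle of length $\ell\ge2J$. Let $Q_{j,\ell}$ be the law of their matrix of arc distances, each truncated at $1$. If $j\le1$, this law does not depend on $\ell$. In general, if $\ell,\ell'\ge2J$ and $|\ell-\ell'|\le1$, then

$$\int\Big(\sqrt{dQ_{j,\ell}}-\sqrt{dQ_{j,\ell'}}\Big)^2\le(\ell-\ell')^2.$$

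Only circles containing at least two samples are informative, and there are about $n^2h^D$ of them. Assumption (A2) permits relative changes of order $h^\beta$ in their lengths. These changes are undetectable when $n^2h^{D+2\beta}$ is small, which leads to the scale $h\asymp r_n^2$.

**Lemma 6 (From Skeletons to Lower Bounds).** Let $\beta<D/2$, and let $A$ be large enough in terms of $\beta,D,A_1$. There is a constant $C_1$ with the following property. Suppose an $(h,H)$-skeleton exists with $h\le r_n^2$. Then the worst-case root mean squared error is at least $c|\bar u|h^\beta$ for

- every ball-volume estimator, if $H=1$;
- every $k$-local estimator, if $H\ge C_1((k+\log n)/n)^{1/D}$.

If $d_Z$ is a metric and $D\ge1$, two compact metric spaces suffice to witness the bound.

We turn to the upper bounds. In the next lemma, $\hat p$ and $G$ are held fixed.

**Lemma 7 (Error of the Expansion).** Let $\hat p,\bar p:\mathbb X\to[a,b]$, and suppose $|\partial_t^jG|\le C$ on $\mathbb X\times[a,b]$ for $0\le j\le3$. Let $K^{(1)},K^{(2)}\ge0$ have $P$-integrals at most $C$ in each variable separately, and let $K^{(2)}\le Cn$. Suppose

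$$\Big|\int K^{(j)}(x,y)\,dP(y)-\bar p(x)\Big|\le\Delta_j\qquad(x\in\mathbb X,\ j=1,2).$$

Then, as an estimate of $\int G(x,\bar p(x))\,dP(x)$, the statistic $\hat F_G$ has root mean squared error at most a constant times

$$\|G_1\|_2\Big(\Delta_1+\frac{(\sup K^{(1)})^{1/2}}{n}\Big)+\Delta_2\|\hat p-\bar p\|_2+\Delta_2^2+\|\hat p-\bar p\|_3^3+n^{-1/2}.$$

The first term can be reduced by adding $g(x)/t$ to the integrand, for a function $g$ whose $\mu$-integral is known. Ball volumes supply such functions, namely the *tents*

$$T_{s,r}(x):=\Big(1-\frac{d(x,s)}r\Big)_+,\qquad \int T_{s,r}\,d\mu=\frac1r\int_0^rV(s,t)\,dt.\tag{4}$$

In a metric space, combinations of tents approximate Lipschitz functions at a small polynomial rate.

**Lemma 8 (Approximation by Tents).** For each $q>2$ there is $c_q\in(0,1]$, depending only on $q$, such that the following holds with $\kappa:=c_qq^{-D}$.

On a metric scaling space, let $w:\mathbb X\to[1,W]$ be $W$-Lipschitz. Let $r$ be small enough in terms of $q$ and $W$. Let $S$ be a finite set that comes within distance $r$ of every point, and suppose $|\hat w(s)-w(s)|\le\sqrt r$ for $s\in S$. From $\hat w$, the distances within $S$ and the functions $V(s,\cdot)$, one can construct a linear combination $g$ of tents centered in $S$ such that

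$$0\le g\le w,\qquad \|w-g\|_2\le Cr^\kappa.$$

Here $C$ may also depend on $q$ and $W$.

## 7 Main results

We assume (A3) throughout. Below, $A_0$ denotes a constant depending only on $\beta$ and $D$. Without the triangle inequality, we obtain the exact rate.

**Theorem 9 (Symmetric Distances).** For all $\beta,D>0$ and $A\ge A_0$,

$$R_n^{\rm sym}\asymp n^{-\frac{2\beta}{2\beta+D}}+n^{-1/2}.$$

The upper bound holds for every $A$ and is attained by (3).

The upper bound applies in particular to metric spaces. It improves on $n^{-\beta/D}$ whenever $\beta<D/2$, but it becomes parametric at the same point. The next theorem shows that the triangle inequality gives a further polynomial gain, with an exponent that is exponentially small in $D$.

**Theorem 10 (Metric Spaces).**

(a) If $D\ge4$, $\beta<D/2$ and $A\ge A_0$, then

$$R_n^{\rm met}\ge c\,n^{-\frac{2\beta+2\theta}{2\beta+D}},\qquad\text{where }\theta\le6\cdot2^{-D/2}.$$

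(b) If $\beta\ge1$ and $q>2$, then for every $D$ and $A$,

$$R_n^{\rm met}\le C\Big(n^{-\frac{2\beta+\kappa}{2\beta+D}}+n^{-1/2}\Big),\qquad\text{where }\kappa=c_qq^{-D}.$$

For $\beta<1$, applying (b) to the metric $d^\beta$ gives the same bound with $\kappa=\beta c_qq^{-D/\beta}$.

The estimator in (b) uses the volumes of large balls. Without them, the threshold of [18] is exact.

**Theorem 11 (Local Estimators).**

(a) If $D\ge4$, $\beta<D/2$ and $A\ge A_0$, then for $1\le k<n$,

$$R_{n,k}^{\rm met}\ge c\,(k+\log n)^{-1/3}\;n^{-\frac12+\frac{D-2\beta}{6(D+2\beta)}}.$$

In particular, the rate $n^{-1/2}$ is unattainable when $k=n^{o(1)}$.

(b) If $\beta\ge D/2$ and $\log^2n\le k<n$, then $R_{n,k}^{\rm met}\le Cn^{-1/2}$ for every $D$ and $A$.

Finally, we record what changes when the space is known, and when (A1) is weakened. Part (a) below is the classical Euclidean argument carried over to metric spaces.

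For part (b), use Euclidean balls and Lebesgue measure $\mu$, and put

$$p_*(x):=\inf_{0<r\le\sqrt D}\frac{P(B(x,r))}{\mu(B(x,r))}.$$

For $f=\log$, the constant in the bias bound of [18] is $C_f:=\mathbb E[p_*(X)^{-1-\beta/D}]$.

**Proposition 12 (Two Comparisons).**

(a) Suppose the estimator knows the metric scaling space and observes the sample points themselves. Under (A1) and (A2), the rate $n^{-1/2}$ is attainable whenever $\beta\ge D/4$.

(b) Let $f=\log$, let $D$ be an integer, and let $\beta\le2$ and $\beta<D/2$. Consider densities on $\mathbb R^D$ that are positive exactly on $(0,1)^D$, are $\beta$-Hölder in the usual sense with constant $L_0$, and satisfy $C_f\le C_0$. If $L_0$ and $C_0$ are large enough, then for every $\epsilon>0$ the minimax root mean squared error over this class, among all estimators, is at least $c_\epsilon n^{-(1+\epsilon)\beta/D}$.

## 8 Conclusions and discussion

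Let $\beta^*(D)$ be the infimum of those $\beta$ for which $R_n^{\rm met}=O(n^{-1/2})$ for every $A$. Comparing the exponents in Theorem 10 with $1/2$ gives the following.

**Corollary 13 (Smoothness Threshold).** Under (A3), for $D\ge4$ and every $q>2$,

$$c_q\,q^{-D}\ \le\ \frac D2-\beta^*(D)\ \le\ 12\cdot2^{-D/2}.$$

Thus, on general metric spaces, no way of processing distances and ball volumes lowers the threshold $D/2$ by more than an exponentially small amount.

**Choice of $k$.** Singh and Póczos argue that increasing $k$ to reduce variance should not improve the worst-case rate. Theorems 10 and 11 show that large neighborhoods can help for another reason: their volumes carry information about $\mu$. For $D\ge4$, large $A$ and $\beta$ just below $D/2$, the parametric rate is attainable, but only with volumes of balls containing polynomially many samples.

**Open questions.** We have not determined the exact exponent for metric spaces, and our metric lower bounds require $D\ge4$. The hard spaces are disconnected and depend on $n$, so they do not settle the question for manifolds. The lower bounds also do not cover KL or $\alpha$-divergences, which do not depend on the base measure.

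## Appendix A: Proofs of Lemmas

### A.1 Proof of Lemma 4

Davies's graph $\Gamma_m$ has $m$ mutually adjacent *hubs*. Each hub has $m$ *leaves*, which are adjacent only to that hub. Let $\sigma=-1$ on hubs and $\sigma=+1$ on leaves. Write $\mathcal N[v]$ for the set consisting of $v$ and its neighbors.

For a leaf, $\mathcal N[v]$ contains one leaf and one hub. For a hub, it contains $m$ of each. Hence

$$\sum_{v'\in\mathcal N[v]}\sigma(v')=0\quad\text{for all }v,\qquad \frac1{|\Gamma_m|}\sum_v\sigma(v)=\frac{m-1}{m+1}.\tag{5}$$

**Part (a).** Take $Z=\{0,1\}^N\times\Gamma_2$ and $u(y,v)=\sigma(v)$. For distinct points $(y,v)$ and $(y',v')$, let $j\in\{0,\dots,N\}$ be the length of the common prefix of $y$ and $y'$. Define their distance to be $2^{-j/D}$ if $v'\in\mathcal N[v]$, and $1$ otherwise.

For $1\le j\le N$ and $2^{-j/D}\le r<2^{-(j-1)/D}$, the ball of radius $r$ is the product of a cylinder of depth $j$ with $\mathcal N[v]$. Its relative size is comparable to $2^{-j}$, and hence to $r^D$. Also $|Z|h^D=6$. The remaining claims follow from (5).

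**Part (b).** Write $h=\lambda^N$ and $H=\lambda^{N_0}$, and take $Z=\Gamma_m^N$. Then $|Z|h^D=1$. If $z$ and $z'$ first differ in coordinate $j$, set

$$d_Z(z,z'):=\begin{cases}\lambda^j&\text{if }z_j\text{ and }z_j'\text{ are adjacent},\\ \lambda^{j-1}&\text{otherwise.}\end{cases}$$

To check the triangle inequality, consider a third point $z''$.

- If $z''$ differs from $z$ before coordinate $j$, then $d_Z(z,z'')\ge\lambda^{j-1}\ge d_Z(z,z')$.
- Otherwise, if $z_j''\in\{z_j,z_j'\}$, one of the two distances to $z''$ equals $d_Z(z,z')$.
- In the remaining case, both distances to $z''$ are at least $\lambda^j$. Their sum is at least $\lambda^{j-1}$, because $m^2+m\le2^D$ gives $\lambda\ge1/2$.

For $1\le j\le N$ and $\lambda^j\le r<\lambda^{j-1}$,

$$B_Z(z,r)=\{z':\ z_i'=z_i\text{ for }i<j,\ \ z_j'\in\mathcal N[z_j]\}.$$

Its relative size is $|\mathcal N[z_j]|\lambda^{jD}$, which is comparable to $r^D$.

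Set $u(z):=\prod_{j=N_0+1}^N\sigma(z_j)$. If $h\le r<H$, the level $j$ of the ball exceeds $N_0$. The sum of $u$ over the ball then factors over coordinates, and its $j$-th factor vanishes by (5). The imbalance is

$$\bar u=\Big(\frac{m-1}{m+1}\Big)^{N-N_0}=(h/H)^\theta.$$

It remains to bound $\theta$. Since $m\ge3$, we have $\theta/D\le\log2/\log12<1/3$. Maximality of $m$ gives $2^D<(m+1)(m+2)<(m+\frac32)^2$, so

$$2^{D/2}\theta\le\frac{\log_2((m+1)(m+2))}{\log(m^2+m)}\cdot\Big(m+\frac32\Big)\log\frac{m+1}{m-1}.$$

The fraction and the remaining product both decrease in $m$. At $m=3$ the right side is less than $6$. ∎

### A.2 Proof of Lemma 5

The case $j\le1$ is immediate. Otherwise, record the cyclic order of the labeled points and the $j$ consecutive gaps, each truncated at $1$. This record determines the truncated distances, so it suffices to compare its laws.

Jointly with the cyclic order, any $j-1$ of the untruncated gaps have density $\ell^{-(j-1)}$ on the region where their sum is at most $\ell$. Since $\ell>j$, some gap is at least $1$.

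Fix the order and the set of $i\ge1$ gaps that are at least $1$. Let the other gaps have sum $s\le j-i$. Integrating out the long gaps shows that the short gaps have density

$$\frac{(\ell-s-i)^{i-1}}{(i-1)!\,\ell^{\,j-1}}\qquad\text{on }[0,1)^{j-i}.$$

Because $\ell-s-i\ge J$, its logarithmic derivative in $\ell$ satisfies

$$\Big|\frac{i-1}{\ell-s-i}-\frac{j-1}\ell\Big|\le1.$$

The log-likelihood ratio is therefore at most $|\ell-\ell'|$ in absolute value. The claim follows from $|e^{x/2}-1|\le|x|$ for $|x|\le1$. ∎

### A.3 Proof of Lemma 6

Since $\beta<D/2$, we can fix an integer $J$ with $2DJ/(2\beta+D)>J+1$. Fix $\tau\in(0,1/2)$ such that $2\tau<L$, the interval $[1-\tau,1+\tau]$ lies in $(a,b)$, and $\Phi''$ does not vanish on it. Put $\eta:=c_1h^\beta$, where $c_1\le L/8$ is a small constant.

**The two spaces.** For $\omega\in\{\pm1\}$, let $\mathbb X_\omega$ be a disjoint union of circles labeled by $(e,z)\in\{\pm1\}\times Z$. The circle $(e,z)$ has length

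$$4J\big(1+\omega e\eta u(z)\big).$$

Let $\mu$ be arc length divided by $8J|Z|$. The perturbations for $e=1$ and $e=-1$ cancel, so $\mu$ is a probability measure. Define the distance between two points to be

- $h\min\{s,1\}^{1/D}$, if they lie on the same circle at arc distance $s$;
- $d_Z(z,z')$, if their labels are $(e,z)$ and $(e,z')$ with $z\ne z'$;
- $1$, if their values of $e$ differ.

Each circle has diameter $h$, and distances between circles lie in $[h,1]$ and depend only on the labels. So if $d_Z$ is a metric and $D\ge1$, this is a metric, and the space is compact.

For $x$ on the circle $(e,z)$,

$$V(x,r)=\begin{cases}\dfrac{r^D}{4J|Z|h^D},&r<h,\\[2mm] \dfrac1{2|Z|}\displaystyle\sum_{z'\in B_Z(z,r)}\big(1+\omega e\eta u(z')\big),&h\le r<1,\\[2mm] 1,&r\ge1.\end{cases}\tag{6}$$

Both spaces therefore satisfy Definition 1 when $A\ge4JA_1$. By condition 3 of Definition 3, the volumes (6) do not depend on $\omega$ for $r<H$. If $H=1$, they do not depend on $\omega$ at any radius.

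**The two densities.** Put $t_e:=1+e\tau$. On the circle $(e,z)$, let

$$p_\omega:=\frac{t_e}{1+\omega e\eta u(z)}.$$

That circle has probability $t_e/(2|Z|)$ under either hypothesis. For large $n$ we have $|p_\omega-t_e|\le4\eta$, so (A1) holds.

The density is constant on each circle. Between circles with the same $e$, it varies by at most $8\eta\le Lh^\beta$. Between the two values of $e$, it varies by at most $2\tau+8\eta\le L$ for large $n$. Thus (A2) holds.

**Separation.** Let $F_\omega$ be the value of the functional. Since $u$ takes only the values $\pm1$,

$$F_+-F_-=\bar u\sum_{e=\pm1}\frac{e\,t_e}2\Big[f\Big(\frac{t_e}{1+\eta}\Big)-f\Big(\frac{t_e}{1-\eta}\Big)\Big]=-\bar u\eta\,\big[\Psi(1+\tau)-\Psi(1-\tau)+O(\eta)\big].$$

The function $\Psi$ is strictly monotone on $[1-\tau,1+\tau]$. Hence $|F_+-F_-|\ge c|\bar u|\eta$.

**Indistinguishability.** Let $\mathcal D$ consist of the label of every sample and the truncated arc distances within each circle. It determines the distance matrix and all volumes with $r<H$, by a rule that does not depend on $\omega$. If $H=1$, it determines all volumes.

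The labels have the same law under both hypotheses, and each label has probability at most $A_1h^D$. The probability that some circle receives more than $J$ samples is at most $n^{J+1}(A_1h^D)^J$. This tends to zero by the choice of $J$ and the bound $h\le r_n^2$. The expected number of circles receiving at least two samples is at most $A_1n^2h^D$.

Given the labels, the samples are independent and uniform on their circles. The length of each circle differs by $8J\eta$ between the hypotheses. Squared Hellinger distance is subadditive over products, so Lemma 5 bounds the squared Hellinger distance between the two laws of $\mathcal D$ by

$$o(1)+(8J\eta)^2A_1n^2h^D\le o(1)+64J^2A_1c_1^2.$$

For small $c_1$, their total variation distance is at most $1/2$. By Le Cam's two-point bound, any possibly randomized function of $\mathcal D$ then errs by at least $|F_+-F_-|/2$ with probability at least $1/4$ under one of the hypotheses. This proves the case $H=1$.

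For the local case, note that $P(B(x,H/2))\ge aA^{-1}(H/2)^D$. If $C_1$ is large, Chernoff's inequality and a union bound give $\max_i\varepsilon_k(X_i)\le H/2$ with probability $1-o(1)$ under both hypotheses. This event is determined by $\mathcal D$. On it, the input of a $k$-local estimator is determined by $\mathcal D$ as well. The same error therefore occurs with probability at least $1/4-o(1)$. ∎

### A.4 Proof of Lemma 7

**Bias.** Put $p_j(x):=\int K^{(j)}(x,y)\,dP(y)$. By independence of the blocks,

$$\mathbb E\hat F_G=\int\big[G_0+G_1(p_1-\hat p)+\tfrac12G_2(p_2-\hat p)^2\big]\,dP.$$

Replacing $p_1$ and $p_2$ by $\bar p$ changes this by at most $\|G_1\|_2\Delta_1+C(\Delta_2\|\hat p-\bar p\|_2+\Delta_2^2)$. By Taylor's theorem, the resulting integral is within $C\|\hat p-\bar p\|_3^3$ of the target.

**Variance.** Consider the average of a kernel $M$ over all ways of choosing one point from each of several independent blocks. Hoeffding's decomposition bounds its variance by

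$$\sum_{I\ne\emptyset}n^{-|I|}\,\mathbb E[M_I^2],$$

where $M_I$ is the conditional expectation of $M$ given the arguments in $I$. The statistic (3) is a sum of three such averages.

The first has the bounded kernel $G_0-G_1\hat p$, so its variance is at most $C/n$.

The second has kernel $G_1(x)K^{(1)}(x,y)$. Both one-variable conditional expectations are bounded, and the second moment is at most $C\|G_1\|_2^2\sup K^{(1)}$. Its variance is therefore at most $C/n+C\|G_1\|_2^2\sup K^{(1)}/n^2$.

The third has a kernel bounded in absolute value by $C(K^{(2)}(x,y)+b)(K^{(2)}(x,y')+b)$. Each factor is at most $Cn$ and has bounded integral in either variable. Hence $|M_I|\le Cn^{|I|-1}$ and $\mathbb E|M_I|\le C$ for every nonempty $I$. Its variance is at most $C/n$. ∎

### A.5 Proof of Lemma 8

Choose $\xi\in(0,1/10]$, depending only on $q$, such that

$$\Lambda:=\frac{2+2\xi}{1-\xi}<q.$$

Put $t_j:=\Lambda^{-j}/(20W)$, and let $N$ be the largest integer with $\xi t_N\ge r$. Then $\Lambda^{-N}\asymp r$. Since $\Lambda>2$, we have $0.98^N\ge cr^{1/4}$. For small $r$, it follows that

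$$\sqrt r\le0.98^N/10.\tag{7}$$

**Construction.** Call $s\in S$ *good at level $j$* if

$$V(s,(2+2\xi)t_j)\le q^D\,V(s,(1-\xi)t_j).$$

Let $S_j$ be a maximal set of such points with pairwise distances greater than $2t_j$. Starting from $g_0=0$, define

$$g_j:=g_{j-1}+\frac1{100}\sum_{s\in S_j}\big(\hat w(s)-g_{j-1}(s)\big)T_{s,t_j},\qquad 1\le j\le N.$$

Take $g:=g_N$, and write $E_j:=w-g_j$ for the residuals.

**The residuals stay positive and regular.** We show by induction that $0.98^j\le E_j\le w$ and that $\log E_j$ is $1/(20t_j)$-Lipschitz. This holds for $j=0$.

For the inductive step, write $E_j=E_{j-1}(1-\alpha_j)$, where

$$\alpha_j:=\sum_{s\in S_j}\alpha_{j,s},\qquad \alpha_{j,s}:=\frac{\hat w(s)-g_{j-1}(s)}{100\,E_{j-1}}\,T_{s,t_j}.$$

By (7), the numerator lies between $0.9E_{j-1}(s)$ and $1.1E_{j-1}(s)$. Also $\log E_{j-1}$ is $1/(40t_j)$-Lipschitz, since $\Lambda>2$. Consequently,

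$$0.008\,T_{s,t_j}\le\alpha_{j,s}\le0.012\,T_{s,t_j}.\tag{8}$$

Each $\alpha_{j,s}$ is $0.013/t_j$-Lipschitz. For two points of $B(s,t_j)$, this follows from the product rule. If one point lies outside that ball, it follows from (8).

The balls $B(s,t_j)$, $s\in S_j$, are disjoint. Thus $\alpha_j=\max_s\alpha_{j,s}$ has the same Lipschitz bound and takes values in $[0,0.012]$. It follows that $0.98E_{j-1}\le E_j\le E_{j-1}$. The Lipschitz constant of $\log E_j$ is at most $(0.025+0.014)/t_j\le1/(20t_j)$, which completes the induction.

**A weighted integral does not increase.** Let $\chi_j(x)$ be

$$\frac{(2+2\xi)t_j-d(x,S_j)}{\xi t_j}$$

clipped to $[0,1]$, with $\chi_j=0$ if $S_j$ is empty. Put

$$\nu:=\frac{\xi q^{-D}}{400},\qquad Q_j:=E_j\exp\Big(\nu\sum_{i=1}^j\chi_i\Big).$$

The function $\log Q_{j-1}$ has Lipschitz constant at most $(1/40+1/400)/t_j$. So on $B(s,3t_j)$, the function $Q_{j-1}$ is within a factor $e^{0.1}$ of $Q_{j-1}(s)$.

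Let $\Sigma_j:=\sum_{s\in S_j}Q_{j-1}(s)V(s,(1-\xi)t_j)$. Since $T_{s,t_j}\ge\xi$ on $B(s,(1-\xi)t_j)$, inequality (8) gives

$$\int Q_{j-1}\alpha_j\,d\mu\ge0.008\,e^{-0.1}\xi\,\Sigma_j.$$

Since the centers are good,

$$2\nu\int Q_{j-1}\chi_j\,d\mu\le2\nu e^{0.1}q^D\Sigma_j=0.005\,e^{0.1}\xi\,\Sigma_j.$$

The second bound is no larger than the first. Since $Q_j\le Q_{j-1}(1-\alpha_j+2\nu\chi_j)$, we conclude that $\int Q_N\,d\mu\le\int Q_0\,d\mu\le W$.

**The final weight is large everywhere.** Fix $x$, and choose $s\in S$ with $d(x,s)\le r$. Because $(2+2\xi)t_j=(1-\xi)t_{j-1}$, the volume ratios telescope:

$$\prod_{j=1}^N\frac{V(s,(2+2\xi)t_j)}{V(s,(1-\xi)t_j)}\le\frac1{V(s,(1-\xi)t_N)}\le C\Lambda^{ND}.$$

Every ratio is at least $1$, and it exceeds $q^D$ at each level where $s$ is not good. Hence $s$ is good at no fewer than $\gamma N-C$ levels, where $\gamma:=1-\log\Lambda/\log q>0$.

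At each good level, maximality gives $d(s,S_j)\le2t_j$. Then $d(x,S_j)\le(2+\xi)t_j$, so $\chi_j(x)=1$. Therefore $Q_N\ge c\,e^{\nu\gamma N}E_N$ everywhere, and

$$\|w-g\|_2^2\le bW\int E_N\,d\mu\le Ce^{-\nu\gamma N}\le Cr^{\nu\gamma/\log\Lambda}.$$

This proves the lemma with $c_q:=\xi\gamma/(800\log\Lambda)$. ∎

## Appendix B: Proofs of Lower Bounds

### B.1 Theorem 9

For $\beta<D/2$, apply Lemma 6 to the skeleton of Lemma 4(a), using the largest permitted $h\le r_n^2$. This gives the bound $cr_n^{2\beta}=cn^{-2\beta/(2\beta+D)}$.

For the parametric bound, valid for every $\beta$, take two circles of length $4$ with normalized arc length. Use the distance $\min\{s,1\}^{1/D}$ within each circle and the distance $1$ between them. This is a scaling space for $A\ge4$.

Give the circles the densities $1+t$ and $1-t$. The functional equals $(\Phi(1+t)+\Phi(1-t))/2$. Its derivative is nonzero at $t=\tau$, with $\tau$ as in Section A.3. For $t=\tau$ and $t=\tau+cn^{-1/2}$, the laws of the sample have squared Hellinger distance $O(c^2)$, and the functionals differ by order $n^{-1/2}$. The two-point bound completes the proof. ∎

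### B.2 Theorems 10(a) and 11(a)

Let $h$ be the largest power of $\lambda$ not exceeding $r_n^2$. With $H=1$, Lemmas 4(b) and 6 give $R_n^{\rm met}\ge ch^{\beta+\theta}$. This is Theorem 10(a).

For Theorem 11(a), we may assume $C_1\ge1$. Let $H$ be the smallest power of $\lambda$ that is at least

$$\min\big\{1,\ C_1((k+\log n)/n)^{1/D}\big\}.$$

Then $h\le\rho\le H$. The same two lemmas, together with $\theta<D/3$, give

$$R_{n,k}^{\rm met}\ge ch^\beta(h/H)^{D/3}\ge ch^\beta\Big(\frac{nh^D}{k+\log n}\Big)^{1/3}.$$

With $s:=(D-2\beta)/(D+2\beta)$, we have $h^\beta\asymp n^{-1/2+s/2}$ and $nh^D\asymp n^{-s}$. Substituting proves the claim. ∎

### B.3 Proposition 12(b)

Put $t:=n^{-(1+\epsilon)\beta/(\beta+D)}$, $h:=t^{1/\beta}$ and $R:=t^{\beta/D^2}$. Then $nth^D=n^{-\epsilon}$, $R\to0$ and $R/h\to\infty$.

**A base density.** Let $\zeta_1$ be symmetric about $1/2$, nondecreasing up to $1/2$, and smooth on $(0,1)$. Require $\zeta_1(s)=s_+^\beta$ for $s\le1/16$ and $\zeta_1=1$ on $[1/8,7/8]$. With $\zeta(x):=\prod_i\zeta_1(x_i)$ and $x_0$ the center of the cube, define

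$$p_0(x):=\zeta(x)\Big(t+c_t\big(|x-x_0|-R\big)_+^\beta\Big),$$

where $c_t\asymp1$ normalizes the integral. These densities are uniformly $\beta$-Hölder on $\mathbb R^D$.

We claim that the average of $p_0$ over $B(x,r)$ is at least $cp_0(x)$ for $x$ in the cube and $r\le\sqrt D$. It suffices to treat $r\le1/16$.

- If $|x-x_0|\le1/8$, then $p_0$ is convex on the ball, and Jensen's inequality applies.
- Otherwise, the second factor of $p_0$ is of order $1$ on the ball, and $\zeta\ge\zeta(x)$ on the orthant of the ball pointing toward $x_0$.

Consequently, every density $p$ with $p_0/2\le p\le3p_0/2$ satisfies

$$C_f\le C\int_{(0,1)^D} p_0^{-\beta/D}\le C\big(R^Dt^{-\beta/D}+1\big)\le C.$$

Here we used $\beta^2\le2\beta<D$ to integrate near the sphere $|x-x_0|=R$ and near the faces of the cube.

**Two priors.** Place $N\asymp(R/h)^D$ disjoint cubes $y_i+(0,h)^D$ inside $B(x_0,R)$. Fix a nonzero smooth function $v$, compactly supported in $(0,1)^D$, with $\int v=0$ and $|v|\le1/2$. For $s_i\in[0,1]$, the densities

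$$p(x):=p_0(x)+t\sum_{i=1}^Ns_i\,v\big((x-y_i)/h\big)$$

belong to the stated class, with $L_0$ and $C_0$ independent of $\epsilon$. They satisfy

$$F(P)=F(P_0)+th^D\sum_i\mathcal E(s_i),\qquad \mathcal E(s):=\int(1+sv)\log(1+sv).$$

Every derivative of $\mathcal E$ of positive even order is strictly positive.

Fix a large even $J$. Draw the $s_i$ independently from the law of $\mathrm{Binomial}(J,1/2)/J$, conditioning the binomial to be even under one prior and odd under the other. The difference between the two expectations of a function is a fixed multiple of its $J$-th finite difference. The priors therefore agree on polynomials of degree below $J$, and disagree on $\mathcal E$.

By Chebyshev's inequality, $F(P)$ is within $o(Nth^D)$ of its prior mean with probability tending to one. The two means differ by order

$$Nth^D\asymp t^{1+\beta/D}=n^{-(1+\epsilon)\beta/D}.$$

Each small cube has probability $th^D$, whatever the $s_i$. Given which samples fall in which cubes, the joint density of fewer than $J$ samples in cube $i$ is a polynomial in $s_i$ of degree below $J$. The two mixtures thus coincide unless some cube contains at least $J$ samples. That event has probability at most $Nn^{-\epsilon J}$, which tends to zero for large $J$. The testing bound for two mixtures proves the claim. ∎

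## Appendix C: Proofs of Upper Bounds

### C.1 Theorem 9

Apply Lemma 7 conditionally on the pilot, with the default choices and $\bar p=p$. By (1), we may take $\Delta_1=L\delta^2$ and $\Delta_2=L\rho^\beta\le L\delta$. Also $(\sup K^{(1)})^{1/2}/n\le Cr_n^{-D}/n=C\delta^2$. Averaging over the pilot with (2) gives root mean squared error at most $C(\delta^2+n^{-1/2})$. ∎

### C.2 Theorem 10(b)

Put $W_0:=1+\max_{[a,b]}|\Psi|$, $w:=W_0-\Psi(p)$ and $\hat w:=W_0-\Psi(\hat p)$. Since $\beta\ge1$ and $d\le1$, the function $w$ satisfies the hypotheses of Lemma 8 with a known constant $W$.

Take $S:=\{U_i'\}$ and $r:=r_n$. The remaining two hypotheses hold on an event of probability $1-O(n^{-2})$ determined by the first two blocks:

- The space is covered by $Cr_n^{-D}$ balls of radius $r_n/2$. Each misses $S$ with probability at most $e^{-cnr_n^D}$.
- Bernstein's inequality and a union bound give $\max_{s\in S}|\hat w(s)-w(s)|\le C\delta\log n\le\sqrt{r_n}$.

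The complementary event is negligible, because the final estimate is clipped.

Let $g$ be given by Lemma 8, and define

$$G(x,t):=f(t)+\frac{W_0-g(x)}t,\qquad \hat F:=\hat F_G-W_0+\int g\,d\mu,$$

using the default kernels. By (4), $\hat F$ is a ball-volume estimator. It targets the right quantity, because

$$\int G(x,p(x))\,dP(x)=F(P)+W_0-\int g\,d\mu.$$

Its linear coefficient is

$$G_1=\frac{\Psi(\hat p)-\Psi(p)+g-w}{\hat p^2},\qquad\text{so}\qquad \|G_1\|_2\le C\big(\|\hat p-p\|_2+r_n^\kappa\big).$$

Lemma 7 and (2) now bound the root mean squared error by

$$C\big(r_n^\kappa\delta^2+\delta^3+\rho^\beta\delta+n^{-1/2}\big).$$

We have $\delta^3=r_n^\beta\delta^2$ and $\rho^\beta\delta=r_n^{2\beta^2/D}\delta^2$. Since $\kappa\le2^{-D}\le\min\{\beta,2\beta^2/D\}$, both are at most $r_n^\kappa\delta^2=n^{-(2\beta+\kappa)/(2\beta+D)}$. ∎

### C.3 Theorem 11(b)

Since $d\le1$, it suffices to treat $\beta=D/2$. Then $r_n^2=\rho$ and $\delta=n^{-1/4}$. In (3), only the pilot uses volumes at a radius greater than $\rho$. We replace it by

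$$\check p(x):=\frac1n\sum_{l=1}^n\Big(\frac1{|I_x|}\sum_{i\in I_x}K_\rho(U_i,U_l')\Big),\qquad I_x:=\{i:d(x,U_i)\le r_n\},$$

clipped to $[a,b]$, and set to $1$ if $I_x$ is empty.

With probability $1-O(n^{-2})$, every ball of radius $2\rho$ centered at a sample contains fewer than $\log^2n$ other samples. On this event, all volumes we need are available to a $k$-local estimator. If some needed volume is unavailable, we output $f(1)$, at negligible cost.

Fix $x$. With probability $1-O(n^{-2})$, the first block satisfies $|I_x|\ge c\sqrt n$ and has at most $1+\log^2n$ points in every ball of radius $\rho$. The latter follows from the preceding paragraph and the triangle inequality.

Condition on such a first block. The terms in parentheses are IID in $l$ and lie in $[0,C\sqrt n\log^2n]$. Their mean is within $C\delta$ of $p(x)$. Rosenthal's inequality gives

$$\sup_x\mathbb E|\check p(x)-p(x)|^6\le Cn^{-3/2}\log^6n.$$

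Lemma 7, with this pilot, both kernels equal to $K_\rho$, and $\Delta_1=\Delta_2=Ln^{-1/2}$, gives the rate $n^{-1/2}$. ∎

### C.4 Proposition 12(a)

The Voronoi cells of a maximal $\rho$-separated set, with ties broken by a fixed ordering, have diameter at most $2\rho$ and volume of order $1/n$. Let $\bar p$ be the $\mu$-average of $p$ on each cell, so that $|\bar p-p|\le C\rho^\beta$.

Expand $\Phi(p)$ around $\bar p$. The linear term integrates to zero on every cell, so

$$F(P)=\int\Phi(\bar p)\,d\mu+O(\rho^{2\beta})=\int f(\bar p)\,dP+O(\rho^{2\beta}).$$

In (3), take $G=f$. Let both kernels be the indicator that $x$ and $y$ share a cell, divided by the volume of that cell. Lemma 7 applies with $\Delta_1=\Delta_2=0$. Together with (2), it bounds the root mean squared error by

$$C\big(n^{-2\beta/D}+n^{-3\beta/(2\beta+D)}+n^{-1/2}\big).$$

For $\beta\ge D/4$, this is $O(n^{-1/2})$. ∎
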